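\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fE}{\mathbf{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\osc}{osc}

\title{High order free energy computation from the Lagrange multipliers of Runge-Kutta samplers on compact manifolds}
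\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Runge-Kutta projection methods for the constrained overdamped Langevin equation produce Lagrange multipliers together with their samples. We study the accuracy of these multipliers, for smooth data on compact connected manifolds and for bounded random increments with enough Gaussian moments. If a consistent method has order~$p$ for the invariant measure on all problems of a given codimension, then the time average of its multipliers gives the gradient of the free energy with order~$p$. With a moving constraint and suitable stage times, the multipliers also satisfy the Jarzynski equality with order~$p$, uniformly in switching times bounded away from zero. No additional order condition is needed, and the weak order may be one. The same argument shows that any order reached on all these problems with a Runge-Kutta postprocessor is already reached by averaging over the internal stages. As an illustration, we give a projection method with one force evaluation per step that computes averages and free energy gradients with order two in every codimension.
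\end{abstract}

\section{Introduction}

Let~$V\colon\R^d\to\R$ and~$\zeta\colon\R^d\to\R^q$ be smooth, and set~$f=-\nabla V$ and~$g=\nabla\zeta\in\R^{d\times q}$. Suppose that~$\MM=\{\zeta=0\}$ is compact and connected, and that~$g$ has rank~$q$ on~$\MM$. The constrained overdamped Langevin equation is
\begin{equation}
\label{eq:SDE}
dX=f(X)dt+\sigma\,dB_t+g(X)d\lambda_t,\qquad \zeta(X)=0,
\end{equation}
where~$B$ is a Brownian motion in~$\R^d$,~$\sigma>0$, and the Lagrange multiplier~$\lambda$ keeps~$X$ on~$\MM$. Its invariant measure~$\mu$ is proportional to~$e^{-\beta V}d\sigma_\MM$, where~$\beta=2/\sigma^2$ and~$\sigma_\MM$ is the surface measure.

In molecular dynamics,~$\zeta$ is often a reaction coordinate, and~\eqref{eq:SDE} is simulated in order to compute the free energy
\begin{equation}
\label{eq:F}
F(z)=-\beta^{-1}\log\int_{\{\zeta=z\}}e^{-\beta V}d\sigma_{\{\zeta=z\}}.
\end{equation}
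The mean force~$\nabla F(0)$ is the average under~$\mu$ of an expression that contains second derivatives of~$\zeta$. The multiplier allows one to avoid them, because~$\lambda_t/t\to\nabla F(0)$ as~$t\to\infty$~\cite{CLV}. Alternatively, one can move the constraint at finite speed, read the work~$W$ from the multiplier, and use the Jarzynski equality~$\E[e^{-\beta W}]=e^{-\beta\Delta F}$~\cite{Jar,LRS07}.

Both approaches have been discretized with projected Euler schemes, which are consistent as the timestep~$h$ goes to zero~\cite{CLV,LRS07}. For the underdamped equation, Leli\`evre, Rousset and Stoltz~\cite{LRS12} obtain the mean force with order two from the multipliers of RATTLE. They also use the symplecticity of RATTLE to build a Jarzynski estimator without timestep error, which has an overdamped Euler scheme as a special case. We know of no analysis of the multipliers of higher order discretizations of~\eqref{eq:SDE}.

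Such discretizations were introduced by Laurent and Vilmart~\cite{LV}, who derived order conditions for the invariant measure for a class of Runge-Kutta projection methods. Their method of order two, for~$q=1$, uses three evaluations of~$f$ and four projections per step. The conditions concern only the law of the positions~$X_n$, but each step also returns multipliers. This article asks with which order these multipliers compute the free energy. There are reasons to expect order one only. The multiplier is a function of a transition of the chain, and the transitions have only weak order one. Moreover, for Brownian motion on a sphere the Euler scheme has order at least two for the invariant measure, while its mean multiplier has order exactly one (Remark~\ref{rem:sphere}).

A related question concerns postprocessors, whose use on manifolds is suggested in~\cite{LV}. They come from the effective order of Butcher~\cite{Butcher} and were adapted to ergodic SDEs by Vilmart~\cite{Vil}; see~\cite{BL} for the algebraic theory. A postprocessor is normally found by solving additional order conditions. For the Leimkuhler-Matthews method~\cite{LM}, and for its recent intrinsic version based on frozen flows of a frame~\cite{BLM}, the postprocessor has the same form as the stage at which the force is evaluated.

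We prove the following results for consistent methods in a class that contains the one of~\cite{LV}, with bounded increments that match the Gaussian moments up to order~$2p$. Throughout, order~$p$ means order~$p$ for the invariant measure on all problems of a fixed codimension~$q$, in every dimension.
\begin{itemize}
\item If a method has order~$p$, possibly after a Runge-Kutta postprocessor, then its multipliers give the mean force with order~$p$. Moreover, such a postprocessor exists if and only if the stage average~$\sum_jb_j\phi(Y_j)$ has order~$p$ (Theorem~\ref{thm:force} and Corollary~\ref{cor:force}). The coincidence observed for the Leimkuhler-Matthews method is thus a general fact.
\item If a method has order~$p$ without postprocessing, then its multipliers satisfy the Jarzynski equality with order~$p$, uniformly in the switching time~$T\geq T_0>0$ (Theorem~\ref{thm:jar}). For this, the stages are placed at the times~$t_n+(2d_i-c_i)h$, where~$d_i$ is the coefficient of the noise. The usual times~$t_n+c_ih$ can reduce the order to one.
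\item There is a method with rational coefficients, one evaluation of~$f$, three nonlinear projections and two linear solves per step, whose force stage and multipliers have order two in every codimension (Theorem~\ref{thm:one}).
\end{itemize}
The first two results are proved without expanding any order condition. We apply the method in dimension~$d+1$, with the parameter of the problem as a slow coordinate, and use that it has order~$p$ there too. Treating a parameter as a slow or heavy degree of freedom is a familiar idea in statistical physics (see, for instance,~\cite{RMZT,DJ}). Here it serves to transfer order conditions, much as appending the equation~$\dot t=1$ does for deterministic methods.

Section~\ref{sec:setting} introduces the methods and the notions of order. The results on free energies are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:lift}. Section~\ref{sec:examples} presents examples. Technical proofs are gathered in the appendices. We study the bias only, and report no numerical experiments.

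\section{Runge-Kutta methods and time averages on a manifold}
\label{sec:setting}

We fix~$\sigma>0$ and integers~$p,q\geq1$. A \emph{problem} is a pair of smooth maps~$(\zeta,V)$ on an open subset of some~$\R^d$,~$d>q$, with values in~$\R^q$ and~$\R$, such that~$\MM=\{\zeta=0\}$ is nonempty, compact and connected, and~$G=g^Tg$ is invertible on~$\MM$. We write~$\nu=e^{-\beta V}d\sigma_\MM$,~$\mu=\nu/\nu(\MM)$ and~$\mu(\phi)=\int\phi\,d\mu$. With~$\Pi$ the orthogonal projection on the tangent space, the generator of~\eqref{eq:SDE} is
$$\LL\phi=\frac{\sigma^2}{2}\Delta_\MM\phi+(\Pi f,\nabla_\MM\phi).$$

\subsection{A class of projection methods}

We consider methods with~$s$ stages and~$m$ multipliers~$\lambda_k\in\R^q$,
\begin{equation}
\label{eq:RK}
Y_i=X_n+h\sum_{j=1}^sa_{ij}f(Y_j)+d_i\eta_n+\sum_{j=1}^s\sum_{k=1}^m\widehat a_{ijk}\,g(Y_j)\lambda_k,\qquad X_{n+1}=Y_s,
\end{equation}
where~$\eta_n=\sigma\sqrt h\,\xi_n$. The multipliers are determined by~$m$ constraints, each of one of the forms
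\begin{equation}
\label{eq:constraints}
\zeta(Y_i)=0\qquad\text{or}\qquad g(Y_j)^T(Y_i-Y_j)=0,
\end{equation}
and~$\zeta(Y_s)=0$ is one of them. We set
$$c_i=\sum_ja_{ij},\qquad \delta_{ik}=\sum_j\widehat a_{ijk},\qquad b_j=a_{sj},\qquad \Lambda=\sum_k\delta_{sk}\lambda_k.$$
Let~$D$ be the~$m\times m$ matrix with the row~$(\delta_{ik})_k$ for a constraint of the first form, and the row~$(\delta_{ik}-\delta_{jk})_k$ for a constraint of the second form. We always require~$D$ to be invertible.

In the class of~\cite{LV}, all constraints have the first form and each projected stage~$Y_i$ has its own multiplier~$\lambda_i$. That is,~$\widehat a_{ijk}=\widehat a_{ij}$ if~$k=i$ and~$\widehat a_{ijk}=0$ otherwise, with~$\sum_j\widehat a_{ij}=1$. In this case~$D=I$ and~$\Lambda=\lambda_s$.

For~$h=0$,~$\eta_n=0$ and~$X_n=x\in\MM$, the system has the solution~$Y_i=x$,~$\lambda_k=0$. After elimination of the stages, its linearization is~$D\otimes G(x)$. By the implicit function theorem, the stages and multipliers are smooth functions of~$(x,h,\eta)$ near~$\MM\times\{0\}\times\{0\}$. We always use this solution. It is defined for all small~$h$ under the following standing assumption.

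\begin{ass}
\label{ass:noise}
The components of the vectors~$\xi_n$ are independent copies of a bounded symmetric random variable whose moments up to order~$2p$ are those of a standard Gaussian. They are independent of~$X_0$.
\end{ass}

\subsection{Order and effective order}

For a smooth function~$\psi(x,h,\eta)$, define the formal series
$$\fE\psi=\sum_{j\geq0}\frac{h^j}{j!}\Big(\partial_h+\frac{\sigma^2}{2}\Delta_\eta\Big)^j\psi(x,0,0).$$
It is the expectation of the Taylor series of~$\psi$ for a centred Gaussian~$\eta$ of covariance~$\sigma^2hI$. By Assumption~\ref{ass:noise}, its terms up to~$h^p$ give~$\E[\psi(x,h,\eta_n)]$ with an error~$\OO(h^{p+1})$. The one-step operator is the formal series
$$P\phi=\fE[\phi(Y_s)]=\phi+h\cA_0\phi+h^2\cA_1\phi+\dots$$
The~$\cA_j$ are differential operators on~$\MM$. They are \emph{local}, in the sense that their coefficients at~$x$ depend only on the germ of~$(\zeta,V)$ at~$x$. The method is \emph{consistent} if~$c_s=d_s=1$ and~$\cA_0=\LL$ for every problem.

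If a quantity~$R_n$ is computed at each step, we write~$\langle R\rangle=c+\OO(h^p)$ when there are~$C,h_0>0$ such that, for all~$h\leq h_0$ and all initial conditions,
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=0}^{N-1}R_n-c\Big|\leq Ch^p\quad\text{almost surely}.$$
This does not require the ergodicity of the numerical chain.

A \emph{postprocessor} is a second system of the form~\eqref{eq:RK}-\eqref{eq:constraints}, not necessarily consistent, together with real weights~$\omega_i$ of sum one. It is applied to~$X_n$, and its stages~$\overline Y_i$ are not fed back into the chain. We drive it by~$\xi_n$; an independent copy would give the same time averages.

\begin{definition}
A consistent method has \emph{order~$p$} if~$\langle\phi(X_n)\rangle=\mu(\phi)+\OO(h^p)$ for every problem and every~$\phi\in C^\infty(\R^d)$. It has \emph{effective order~$p$} if there is a postprocessor such that~$\langle\sum_i\omega_i\phi(\overline Y_i)\rangle=\mu(\phi)+\OO(h^p)$ for every problem and every~$\phi\in C^\infty(\R^d)$.
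\end{definition}

Order~$p$ implies effective order~$p$. The next lemma reduces time averages to formal series. It combines the expansion of~\cite{DF} with the Poisson equation argument of~\cite{MST}.

\begin{lemma}
\label{lem:average}
For a consistent method and a given problem, there is a formal series~$\widehat\mu=(1+hr_1+h^2r_2+\dots)\mu$, with smooth~$r_k$, such that~$\widehat\mu(1)=1$ and~$\widehat\mu P=\widehat\mu$. It has the following properties.
\begin{enumerate}
\item[(a)] A formal series~$\widetilde\mu$ of linear forms on~$C^\infty(\MM)$ with~$\widetilde\mu(1)=1$ satisfies~$\widetilde\mu(P-I)\equiv0 \pmod{h^{p+1}}$ if and only if~$\widetilde\mu\equiv\widehat\mu\pmod{h^p}$.
\item[(b)] For smooth~$\psi$ and~$c\in\R$, one has~$\langle\psi(X_n,h,\eta_n)\rangle=c+\OO(h^p)$ if and only if~$\widehat\mu(\fE\psi)\equiv c\pmod{h^p}$. If~$\psi(\cdot,0,0)=0$, the same holds with~$\psi/h$ and~$h^{-1}\fE\psi$.
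\end{enumerate}
\end{lemma}

In particular, order~$p$ is equivalent to~$\mu\cA_j=0$ for~$j<p$ and all problems, which is the criterion of~\cite[Sect.~2]{LV}. We shall need such identities on manifolds that are not compact.

\begin{lemma}
\label{lem:local}
Let~$\cA$ be a local differential operator such that~$\nu(\cA\phi)=0$ for every problem and every smooth~$\phi$. Then~$\nu(\cA\phi)=0$ for every smooth pair~$(\zeta,V)$ in dimension~$d>q$ with~$g$ of rank~$q$ on~$\{\zeta=0\}$, and every compactly supported smooth~$\phi$ on this manifold.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{High order approximation of free energies}
\label{sec:results}

We let both the constraint and the potential depend on a parameter~$z$ in an open interval~$J$. A \emph{family} is a smooth pair~$\zeta(x,z)$,~$V(x,z)$ on an open subset of~$\R^d\times J$ that is a problem for each~$z$, and such that the projection of~$\NN=\{(x,z),\ \zeta(x,z)=0\}$ on~$J$ is proper. The functions~$f$ and~$g$ are still defined by gradients in~$x$. We write~$\MM_z$,~$\nu_z$,~$\mu_z$,~$\LL_z$ for the objects attached to the parameter~$z$, and
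$$Z(z)=\nu_z(\MM_z),\qquad F(z)=-\beta^{-1}\log Z(z).$$

\subsection{Mean force and postprocessors}

Run the method at a fixed value of~$z$, and compute at each step
\begin{equation}
\label{eq:w}
w=h\sum_jb_j\,\partial_zV(Y_j,z)-\sum_{j,k}\widehat a_{sjk}\,\partial_z\zeta(Y_j,z)^T\lambda_k.
\end{equation}

\begin{theorem}
\label{thm:force}
For a consistent method~\eqref{eq:RK}, under Assumption~\ref{ass:noise}, the following properties are equivalent.
\begin{enumerate}
\item[(i)] The method has effective order~$p$.
\item[(ii)] For every problem and every~$\phi\in C^\infty(\R^d)$,\quad $\big\langle\sum_jb_j\phi(Y_j)\big\rangle=\mu(\phi)+\OO(h^p)$.
\item[(iii)] For every family and every~$z\in J$,\quad $\langle w/h\rangle=F'(z)+\OO(h^p)$.
\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) characterizes the effective order by the coefficients of the method alone, and provides a postprocessor that requires no further evaluation of~$f$ and no further projection. For~$e\in\R^q$, the constraints~$\zeta(x)-ze$, restricted to a tubular neighbourhood of~$\MM$ and to small~$z$, define a family with~$w=e^T\Lambda$. This gives the answer to our first question.

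\begin{corollary}
\label{cor:force}
If a consistent method has order~$p$, or only effective order~$p$, then for every problem the free energy~\eqref{eq:F} satisfies~$\langle\Lambda/h\rangle=\nabla F(0)+\OO(h^p)$.
\end{corollary}

\begin{remark}
The free energy defined by the conditional measure, instead of the surface measure, is~$F(z)-\beta^{-1}\log\mu_z((\det G)^{-1/2})$ by the co-area formula (see~\cite{LRS12}). By (ii), the correction is also obtained with order~$p$, from first derivatives of~$\zeta$ only.
\end{remark}

\begin{remark}
\label{rem:sphere}
Order~$p$ on the problem at hand is not enough. Take~$V=0$ and~$\zeta(x)=|x|-1$, so that~$F'(0)=-(d-1)\sigma^2/2$. For a consistent method in the class of~\cite{LV} with all its stages on~$\MM$, and with~$\widehat b_j=\widehat a_{sj}$, a direct expansion gives
\begin{align*}
\frac{\fE\lambda_s}{h}=F'(0)&-h\sigma^4\,\frac{d^2-1}{4}\Big[\sum_i\widehat b_i(d_i^2-2d_i)+\frac12\Big]\\
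&+h\sigma^4(d-1)\Big[\sum_{i,j}\widehat b_i(d_i^2-d_i)\widehat a_{ij}d_j-\frac12\Big(\sum_i\widehat b_id_i\Big)^2\Big]+\OO(h^2).
\end{align*}
For the Euler scheme with explicit projection direction, the leading error is~$-h\sigma^4(d^2-1)/8$, although this scheme samples the sphere with order two~\cite[Sect.~3.3]{LV}. In agreement with Corollary~\ref{cor:force}, the vanishing of the two brackets is part of the order two conditions of~\cite[Sect.~3.2]{LV} for general hypersurfaces.
\end{remark}

\subsection{The Jarzynski equality with a moving constraint}

Now let~$z$ move at a speed~$v$. When~$\zeta$ depends on~$z$, the measures~$\mu_z$ are in general mutually singular, so one cannot pass from one to the next by reweighting. Starting from~$(x,z)\in\NN$, and given parameter values~$z_i$ for the stages, consider the system
\begin{equation}
\label{eq:moving}
\begin{aligned}
&Y_i=x+h\sum_ja_{ij}f(Y_j,z_j)+d_i\eta+\sum_{j,k}\widehat a_{ijk}\,g(Y_j,z_j)\lambda_k,\\
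&\zeta(Y_i,z_i)=0\qquad\text{or}\qquad g(Y_j,z_j)^T(Y_i-Y_j)+(z_i-z_j)\partial_z\zeta(Y_j,z_j)=0,\\
&w_i=h\sum_ja_{ij}\,\partial_zV(Y_j,z_j)-\sum_{j,k}\widehat a_{ijk}\,\partial_z\zeta(Y_j,z_j)^T\lambda_k,
\end{aligned}
\end{equation}
where the second line replaces~\eqref{eq:constraints}. We choose
\begin{equation}
\label{eq:nodes}
z_i=z+hv\,\theta_i,\qquad \theta_i=2d_i-c_i.
\end{equation}
For a consistent method~$\theta_s=1$, so that~$Y_s\in\MM_{z+hv}$. The work of the step is~$vw_s$. For a constraint~$\zeta(x)-ze$ and a fixed potential, it equals~$v\,e^T\Lambda$, with no correction subtracted from the multiplier.

\begin{theorem}
\label{thm:jar}
Consider a consistent method of order~$p$ under Assumption~\ref{ass:noise}, a family with~$[0,1]\subset J$, a function~$\phi\in C^\infty(\MM_1)$ and~$T_0>0$. There are~$C,h_0>0$ such that the following holds for all~$h\leq h_0$ and all integers~$N$ with~$T=Nh\geq T_0$. Perform~$N$ steps of~\eqref{eq:moving}-\eqref{eq:nodes} with~$v=1/T$, starting at~$z=0$ from~$X_0\sim\mu_0$, and let~$W$ be the sum of the works. Then
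$$\Big|\E\big[e^{-\beta W}\phi(X_N)\big]-e^{-\beta(F(1)-F(0))}\mu_1(\phi)\Big|\leq Ch^p.$$
In particular,~$-\beta^{-1}\log\E[e^{-\beta W}]=F(1)-F(0)+\OO(h^p)$ uniformly in~$T\geq T_0$.
\end{theorem}

\begin{remark}
\label{rem:nodes}
For a fixed constraint and the potential~$V(x)+z^2/2$, arbitrary nodes~$\theta_i$ give~$W=\frac12+hv(\sum_ib_i\theta_i-\frac12)$. Order two thus requires~$\sum_ib_i\theta_i=\frac12$. With~\eqref{eq:nodes}, this is the order condition~$\sum_ib_ic_i=2\sum_ib_id_i-\frac12$ of~\cite{LV}, which is therefore a quadrature condition. The order two method of~\cite{LV} has~$\sum_ib_ic_i=\frac32-\sqrt2$, so the usual nodes~$\theta_i=c_i$ give an error of order one.
\end{remark}

\section{Transfer of the order conditions by a slow coordinate}
\label{sec:lift}

Given a family,~$\eps>0$ and~$v\in\R$, define in the variables~$(x,y)\in\R^{d+1}$
\begin{equation}
\label{eq:lift}
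\zeta^\eps(x,y)=\zeta(x,\eps y),\qquad V^\eps(x,y)=V(x,\eps y)+\kappa y,\qquad \kappa=v/\eps.
\end{equation}
The manifold~$\{\zeta^\eps=0\}$ has codimension~$q$, and we identify it with~$\NN$ through~$z=\eps y$. Its Gram matrix is~$G^\eps=G+\eps^2\partial_z\zeta\,\partial_z\zeta^T$. By the co-area formula, the measure~$e^{-\beta V^\eps}d\sigma_{\{\zeta^\eps=0\}}$ equals~$\eps^{-1}e^{-\beta\kappa y}\nn^\eps$, where
\begin{equation}
\label{eq:measure}
\nn^\eps(dx,dz)=\Big(\frac{\det G^\eps}{\det G}\Big)^{1/2}\nu_z(dx)\,dz.
\end{equation}

Apply a scheme of the form~\eqref{eq:RK} to~\eqref{eq:lift}, with the noise~$(\eta,\eta')\in\R^d\times\R$. The last components of the stages are~$y_i=y-hc_i\kappa+d_i\eta'-\eps w_i$. The step is therefore exactly the system~\eqref{eq:moving}, completed by
\begin{equation}
\label{eq:zi}
z_i=z-hvc_i+\eps d_i\eta'-\eps^2w_i.
\end{equation}
These equations also make sense for~$\eps=0$. At~$h=0$,~$\eta=0$,~$\eta'=0$, their linearization reduces to the invertible matrix~$D\otimes G^\eps$. Their solution is thus smooth in all the variables, including~$\eps$ near~$0$. All limits~$\eps\to0$ below are taken separately for each power of~$h$.

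\subsection{Proof of Theorem~\ref{thm:force}}

Property (iii) applied to the family~$(\zeta,V+z\phi)$ at~$z=0$ is (ii). Property (ii) implies (i), because the method itself with the weights~$b_j$, of sum~$c_s=1$, is a postprocessor. It remains to prove that (i) implies (iii).

\paragraph{A local form of the effective order.}
Append to each stage of the postprocessor the stage~$\overline Y_i'=\overline Y_i+g(\overline Y_i')\lambda_i'$, with~$\zeta(\overline Y_i')=0$. The enlarged system is again of the form~\eqref{eq:RK}-\eqref{eq:constraints}, with a block triangular invertible matrix~$D$. We have~$\overline Y_i'=\pi(\overline Y_i)$, where~$\pi$ is the nearest point projection on~$\MM$. Set
$$\overline P\phi=\sum_i\omega_i\fE[\phi(\overline Y_i')],\qquad\phi\in C^\infty(\MM).$$
Then~$\overline P=I+\OO(h)$ and~$\overline P1=1$, and both~$\overline P$ and~$\overline P^{-1}$ are formal series of local differential operators. Property (i) for~$\phi\circ\pi$ and Lemma~\ref{lem:average}(b) give~$\widehat\mu\overline P\equiv\mu\pmod{h^p}$, that is,
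\begin{equation}
\label{eq:mutilde}
\widetilde\mu:=\mu\overline P^{-1}\equiv\widehat\mu\pmod{h^p}.
\end{equation}
By Lemma~\ref{lem:average}(a), every problem satisfies
\begin{equation}
\label{eq:localeff}
\nu\overline P^{-1}(P-I)\equiv0\pmod{h^{p+1}}.
\end{equation}

\paragraph{The limit of a slow coordinate.}
By Lemma~\ref{lem:local}, the identity~\eqref{eq:localeff} holds for~\eqref{eq:lift} with~$v=0$. Denote the corresponding operators by~$P^\eps$ and~$\overline P^\eps$. A function~$\chi(z)$ with~$\chi\in C_c^\infty(J)$ has compact support in~$\NN$, so
\begin{equation}
\label{eq:lifteff}
\nn^\eps\big((\overline P^\eps)^{-1}(P^\eps-I)\chi\big)\equiv0\pmod{h^{p+1}}.
\end{equation}
By~\eqref{eq:zi}, we have~$z_s-z=\eps\eta'-\eps^2w_s$. At~$\eps=0$ all the~$z_i$ equal~$z$, so that~$w_s$ is the quantity~\eqref{eq:w}. Taylor's formula in~$\eps$ gives
$$(P^\eps-I)\chi=\eps^2\Big(\frac h\beta\chi''-\chi'\,\fE w\Big)+\OO(\eps^3).$$
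This holds for each power of~$h$, with all derivatives in~$(x,z)$, and with supports in a fixed compact set. At~$\eps=0$, the operator~$\overline P^\eps$ acts on each~$\MM_z$ as the operator~$\overline P$ of that problem. We divide~\eqref{eq:lifteff} by~$\eps^2$, let~$\eps\to0$, and use~$\widetilde\mu_z(1)=1$:
$$\int_JZ(z)\Big(\frac h\beta\chi''(z)-\chi'(z)\,\widetilde\mu_z(\fE w)\Big)dz\equiv0\pmod{h^{p+1}}.$$
Since~$Z'=-\beta F'Z$ and~$\chi$ is arbitrary, the defect~$E(z)=hF'(z)-\widetilde\mu_z(\fE w)$ satisfies
\begin{equation}
\label{eq:flux}
(ZE)'\equiv0\pmod{h^{p+1}}.
\end{equation}

\paragraph{The constant of integration.}
Replace~$V(x,z)$ by~$V(x,z)+z$. This changes neither the steps at fixed~$z$ nor~$\widetilde\mu_z$. It adds~$1$ to~$F'$ and~$h$ to~$w$, so that~$E$ is unchanged, and it multiplies~$Z$ by~$e^{-\beta z}$. For this family,~\eqref{eq:flux} reads~$(e^{-\beta z}ZE)'\equiv0$. The two relations together give~$E\equiv0\pmod{h^{p+1}}$. By~\eqref{eq:mutilde}, we get~$\widehat\mu_z(h^{-1}\fE w)\equiv F'(z)\pmod{h^p}$, and Lemma~\ref{lem:average}(b) yields (iii).\qed

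\subsection{Proof of Theorem~\ref{thm:jar}}

The main step is a Jarzynski equality over one step. We now keep~$v$ fixed, so that the constant force~$\kappa$ in~\eqref{eq:lift} diverges as~$\eps\to0$.

\begin{proposition}
\label{prop:onestep}
For a consistent method of order~$p$, a family,~$v\in\R$,~$z\in J$ and~$\psi\in C^\infty(\NN)$, the scheme~\eqref{eq:moving}-\eqref{eq:nodes} satisfies
$$\nu_z\Big(\fE\big[e^{-\beta vw_s}\psi(Y_s,z+hv)\big]\Big)\equiv\nu_{z+hv}\big(\psi(\cdot,z+hv)\big)\pmod{h^{p+1}}.$$
\end{proposition}

\begin{proof}
Suppose first that~$\psi$ has compact support, and fix~$\eps>0$. By Lemma~\ref{lem:local}, the identity~$\nu(P-I)\equiv0\pmod{h^{p+1}}$ holds for~\eqref{eq:lift}. We apply it to~$e^{\beta\kappa y}\psi$. As~$y_s-y=-h\kappa+\eta'-\eps w_s$, it reads
\begin{equation}
\label{eq:tilt}
\nn^\eps\Big(\fE\big[e^{\beta\kappa\eta'-\beta\kappa^2h}\,e^{-\beta vw_s}\psi(Y_s,z_s)\big]\Big)\equiv\nn^\eps(\psi)\pmod{h^{p+1}},
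\end{equation}
where the step is given by~\eqref{eq:moving} and~\eqref{eq:zi}. The variance of~$\eta'$ is~$2h/\beta$, so the first exponential is the density of a Gaussian translation:
$$\fE\big[e^{\beta\kappa\eta'-\beta\kappa^2h}\,\Phi(h,\eta,\eta')\big]=\fE\big[\Phi(h,\eta,\eta'+2\kappa h)\big].$$
This identity is exact for polynomials~$\Phi$. It extends to smooth~$\Phi$, because each power of~$h$ involves only finitely many Taylor coefficients. The translation turns~\eqref{eq:zi} into
$$z_i=z+hv(2d_i-c_i)+\eps d_i\eta'-\eps^2w_i.$$
The constant~$\kappa$ has now disappeared from~\eqref{eq:tilt}. The new system has the same linearization as before, so its solution is smooth at~$\eps=0$, where it is the scheme~\eqref{eq:moving}-\eqref{eq:nodes}. Letting~$\eps\to0$, we obtain
$$\int_J\nu_z\Big(\fE\big[e^{-\beta vw_s}\psi(Y_s,z+hv)\big]\Big)dz\equiv\int_J\nu_z(\psi(\cdot,z))\,dz\pmod{h^{p+1}}.$$

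For a general~$\psi$, let~$\sum_jh^je_j(z)$ be the difference of the two sides in the statement. We apply the last identity to~$\chi(z)\psi$ with~$\chi\in C^\infty_c(J)$, and translate~$z$ by~$hv$ in its right-hand side. This gives~$\int_J\chi(z+hv)\sum_jh^je_j(z)dz\equiv0\pmod{h^{p+1}}$. As~$\chi$ is arbitrary,~$e_0,\dots,e_p$ vanish by induction.
\end{proof}

It remains to add up the local errors with a constant that does not depend on~$T$. This is done in Appendix~\ref{app:global}.

\section{Examples of high order methods}
\label{sec:examples}

\subsection{Methods of order two and of arbitrary order}
\label{sec:HMC}

For~$q=1$, it is shown in~\cite{LV} that~$\cA_0=\LL$ and~$\mu\cA_1=0$ in every dimension under the order two conditions listed there. The results of Section~\ref{sec:results} apply with~$p=2$ to all the methods that satisfy these conditions. In particular,~$\langle\lambda_s/h\rangle=F'(0)+\OO(h^2)$.

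The larger class~\eqref{eq:RK} contains methods of every order in every codimension. We recall the standard construction, which is hybrid Monte Carlo~\cite{DKPR} without rejection. Let~$Q(t)$ solve the constrained Newton equation
\begin{equation}
\label{eq:Newton}
\ddot Q=f(Q)+g(Q)\lambda,\quad\zeta(Q)=0,\qquad Q(0)=x,\quad\dot Q(0)=\beta^{-1/2}\Pi(x)\xi.
\end{equation}
If~$x\sim\mu$ and~$\xi$ is a standard Gaussian, then~$Q(t)\sim\mu$ by conservation of the energy and of the Liouville measure. The time derivatives of~$\phi(Q(t))$ are bounded by polynomials in~$|\xi|$. Hence the Taylor series~$P^\star\phi$ of~$\E[\phi(Q(\sqrt{2h}))]$ satisfies
\begin{equation}
\label{eq:star}
\mu P^\star=\mu,\qquad P^\star=I+h\LL+\OO(h^2).
\end{equation}
For every~$p$, there are nonzero~$\gamma_1,\dots,\gamma_m$ of sum one such that the composition of RATTLE steps of sizes~$\gamma_i\Delta t$ has local error~$\OO(\Delta t^{2p+1})$ for~\eqref{eq:Newton} (see~\cite{Reich} and~\cite[Chap.~II and VII]{HLW}). Take~$\Delta t=\sqrt{2h}$ and eliminate the velocities. With~$\gamma_0=0$,~$t_i=\gamma_0+\dots+\gamma_i$ and~$Y_0=X_n$, we find
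$$Y_i=X_n+t_i\eta_n+\sum_{j=0}^{i-1}(t_i-t_j)\big[(\gamma_j+\gamma_{j+1})hf(Y_j)+g(Y_j)\lambda_{j+1}\big],\qquad\zeta(Y_i)=0,$$
for~$1\leq i\leq m$, and~$X_{n+1}=Y_m$. This is a method~\eqref{eq:RK} whose matrix~$D$ is triangular with diagonal~$(\gamma_i)$. It satisfies~$P\equiv P^\star\pmod{h^{p+1}}$, so it is consistent and has order~$p$.

\subsection{A method of effective order two with one force evaluation}

Consider the following method, in which~$Y_1=X_n$:
\begin{equation}
\label{eq:one}
\begin{aligned}
Y_2&=X_n+\sigma\sqrt h\,\xi_n+g(X_n)\lambda_1,&\qquad g(X_n)^T(Y_2-X_n)&=0,\\
Y_3&=\tfrac12(X_n+Y_2)+g(X_n)\lambda_2,&\zeta(Y_3)&=0,\\
Y_4&=X_n+g(X_n)\lambda_3,&g(Y_3)^T(Y_4-Y_3)&=0,\\
Y_5&=Y_2+hf(Y_3)+g(Y_3)\lambda_4,&\zeta(Y_5)&=0,\\
X_{n+1}&=Y_5-g(X_n)\lambda_3+g(Y_5)\lambda_5,&\zeta(X_{n+1})&=0.
\end{aligned}
\end{equation}
It has the form~\eqref{eq:RK}, with a unit lower triangular matrix~$D$. Each line is a system of~$q$ equations with a known projection direction, and the first and third lines are linear. The method reuses multipliers, so it lies outside the class of~\cite{LV}. On an affine subspace it reduces to the Leimkuhler-Matthews method, in the formulation of~\cite{Vil}.

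\begin{theorem}
\label{thm:one}
Let Assumption~\ref{ass:noise} hold with~$p=2$. For every~$q\geq1$, the method~\eqref{eq:one} is consistent and has effective order two. For every problem and every smooth~$\phi$,
$$\langle\phi(Y_3)\rangle=\mu(\phi)+\OO(h^2),\qquad\Big\langle\frac{\lambda_1-\lambda_3+\lambda_4+\lambda_5}{h}\Big\rangle=\nabla F(0)+\OO(h^2).$$
\end{theorem}

\begin{proof}
Let~$\overline P\phi=\fE[\phi(Y_3)]$. We show in Appendix~\ref{app:one} that the method is consistent and that
\begin{equation}
\label{eq:A1}
\mu(\cA_1\phi)=\frac{\sigma^2}{8}\mu(\Delta_\MM\LL\phi),\qquad\overline P=I+h\frac{\sigma^2}{8}\Delta_\MM+\OO(h^2).
\end{equation}
It follows that~$\mu\overline P^{-1}(P-I)\equiv0\pmod{h^3}$. By Lemma~\ref{lem:average}(a),~$\widehat\mu\overline P\equiv\mu\pmod{h^2}$, and Lemma~\ref{lem:average}(b) gives the first estimate. The second one is Corollary~\ref{cor:force}, since~$\Lambda=\lambda_1-\lambda_3+\lambda_4+\lambda_5$.
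\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:average} and~\ref{lem:local}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The operator~$\LL$ is elliptic and self-adjoint in~$L^2(\mu)$, and~$\MM$ is compact and connected. Hence~$\LL$ is invertible on smooth functions of mean zero. Let~$\cA_j^\dagger$ be the adjoint of~$\cA_j$ in~$L^2(\mu)$. Its range consists of functions of mean zero, because~$\cA_j1=0$. We define~$\widehat\mu$ by~$r_0=1$ and
$$\LL r_k=-\sum_{j=1}^k\cA_j^\dagger r_{k-j},\qquad\mu(r_k)=0.$$
In the same way, for~$\phi\in C^\infty(\MM)$ we can solve order by order the equation
\begin{equation}
\label{eq:Poisson}
(P-I)\chi=h(\phi-\alpha),
\end{equation}
where~$\chi$ is a series of smooth functions and~$\alpha$ is a series of constants. Applying~$\widehat\mu$ shows that~$\alpha=\widehat\mu(\phi)$. If~$\widetilde\mu(P-I)\equiv0\pmod{h^{p+1}}$, applying~$\widetilde\mu$ gives~$\widetilde\mu(\phi)\equiv\alpha\pmod{h^p}$. The converse in (a) follows from~$P-I=\OO(h)$.

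For (b), truncate~$\chi$ and~$\alpha$ after the power~$h^{p-1}$. Then~\eqref{eq:Poisson} gives, uniformly on~$\MM$,
$$\E[\chi(X_{n+1})\,|\,X_n]-\chi(X_n)=h(\phi(X_n)-\alpha)+\OO(h^{p+1}).$$
We sum over~$n<N$ and divide by~$Nh$. For fixed~$h$, the left-hand side tends to zero almost surely, by the strong law for bounded martingale differences. The time average of~$\phi(X_n)$ is therefore the truncation of~$\widehat\mu(\phi)$, up to~$\OO(h^p)$. By the same law,~$\psi(X_n,h,\eta_n)$ may be replaced by its conditional expectation given~$X_n$, which is the truncation of~$\fE\psi$ after~$h^p$ up to~$\OO(h^{p+1})$. Applying the previous estimate to its coefficients proves both statements in (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By locality and a partition of unity, it suffices to find a problem that coincides with~$(\zeta,V)$ near a given point~$x_0$ of~$\{\zeta=0\}$. Take a round sphere of dimension~$d-q$ tangent to~$\{\zeta=0\}$ at~$x_0$. It is the zero set of a map~$\zeta_0\colon\R^d\to\R^q$ of rank~$q$ along it. After multiplication by a constant invertible matrix,~$\zeta_0$ has the same differential as~$\zeta$ at~$x_0$. Let~$\chi$ be a cutoff function equal to one near the origin, and set
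$$\zeta_1(x)=\zeta_0(x)+\chi\Big(\frac{x-x_0}{r}\Big)\big(\zeta(x)-\zeta_0(x)\big).$$
The perturbation is supported in a ball of radius~$\OO(r)$ and has~$C^1$ norm~$\OO(r)$. For small~$r$, the zero set of~$\zeta_1$ is thus regular and diffeomorphic to the sphere. Finally, we extend~$V$ with a cutoff.
\end{proof}

\section{End of the proof of Theorem~\ref{thm:jar}}
\label{app:global}

The projection~$\NN\to J$ is a proper submersion. By Ehresmann's theorem, we may identify~$\NN$ with~$\MM\times J$ for a fixed compact connected manifold~$\MM$. We denote the norm of~$C^k(\MM)$ by~$\|\cdot\|_k$, and set
$$|\phi|_k=\|d\phi\|_{k-1}+v\|\phi\|_0.$$
The constants below may depend on~$k$. They do not depend on~$\phi$,~$z\in[0,1]$,~$v\in(0,1/T_0]$ or small~$h$.

\paragraph{Local estimates.}
Let~$K_z\phi(x)=\E[e^{-\beta vw_s}\phi(Y_s)]$ for one step from~$(x,z)$, and let~$\KK_z$ be the coefficient of~$h$ in its expansion. The speed enters~$Y_s$ only through the product~$hv$, so the second order part of~$\KK_z$ does not depend on~$v$. By consistency,~$\KK_z=\LL_z+v\BB_{z,v}$, where~$\BB_{z,v}$ has order at most one and coefficients that are smooth in~$(x,z,v)$. We claim that
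\begin{align}
\label{eq:B1}
\|K_z\phi-\phi-h\KK_z\phi\|_k&\leq Ch^2|\phi|_{k+4},\\
\label{eq:B2}
|\nu_z(K_z\phi)-\nu_{z+hv}(\phi)|&\leq Ch^{p+1}|\phi|_{2p+2}.
\end{align}
With the full norms of~$\phi$ on the right, these follow from Taylor's formula in~$\sqrt h$, Assumption~\ref{ass:noise} and Proposition~\ref{prop:onestep}. For~$\phi=1$ and~$v=0$, both left-hand sides vanish identically. The Taylor remainders are smooth in~$v$, so for~$\phi=1$ they carry a factor~$v$. Writing~$\phi=\phi(x_0)+(\phi-\phi(x_0))$ proves the claim.

\paragraph{The backward equation.}
Fix~$n\leq N$, set~$t_j=jh$, and let~$u$ solve~$\partial_tu+\KK_{vt}u=0$ on~$[0,t_n]$ with~$u(t_n)=\phi$. There is~$\gamma>0$ such that
\begin{equation}
\label{eq:B3}
|u(t)|_k\leq C\big(v+e^{-\gamma(t_n-t)}\big)\|\phi\|_{k+1}.
\end{equation}
This follows from standard estimates for uniformly parabolic equations with uniformly smooth coefficients~\cite{Lie}. The zeroth order coefficient~$v\BB_{vt,v}1$ is~$\OO(v)$ and~$t_n\leq1/v$, so the maximum principle gives~$\|u(t)\|_0\leq C\|\phi\|_0$. Without this coefficient, the evolution over a unit time contracts the oscillation~$\osc=\max-\min$ by a fixed factor, by the Harnack inequality. Duhamel's formula then gives
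$$\osc u(t)\leq C\big(v+e^{-\gamma(t_n-t)}\big)\|\phi\|_0.$$
For~$t\leq t_n-1$, the function~$u-u(t+1,x_0)$ solves the equation on~$[t,t+1]$ with a smooth source of size~$Cv\|\phi\|_0$. The maximum principle and the interior Schauder estimates bound its~$C^k$ norm at time~$t$ by~$C(\osc u(t+1)+v\|\phi\|_0)$. For~$t\geq t_n-1$, the global Schauder estimates give~$\|u(t)\|_k\leq C\|\phi\|_{k+1}$. This proves~\eqref{eq:B3}.

Set~$u_j=u(t_j)$ and~$\alpha_j=v+e^{-\gamma(t_n-t_j)}$. Integrating the equation over~$[t_j,t_{j+1}]$, and using~$\|\KK_z\psi\|_k\leq C|\psi|_{k+2}$, we get
$$\|u_j-u_{j+1}-h\KK_{vt_j}u_{j+1}\|_k\leq Ch^2\sup_{[t_j,t_{j+1}]}|u|_{k+4}.$$
With~\eqref{eq:B1} and~\eqref{eq:B3}, this yields
\begin{equation}
\label{eq:B4}
\|K_{vt_j}u_{j+1}-u_j\|_k\leq Ch^2\alpha_j\|\phi\|_{k+5},\qquad\text{where}\quad h\sum_{j<n}\alpha_j\leq C.
\end{equation}

\paragraph{The global error.}
Let~$W_j$ be the work of the first~$j$ steps. Define the positive measures~$\varrho_j(\phi)=Z(0)\E[e^{-\beta W_j}\phi(X_j)]$ and the errors~$e_j=\varrho_j-\nu_{vt_j}$. We have~$e_0=0$ and~$\varrho_{j+1}=\varrho_jK_{vt_j}$. Summing the differences~$e_{j+1}(u_{j+1})-e_j(u_j)$ gives
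$$e_n(\phi)=\sum_{j<n}e_j\big(K_{vt_j}u_{j+1}-u_j\big)+\sum_{j<n}\Big(\nu_{vt_j}(K_{vt_j}u_{j+1})-\nu_{vt_{j+1}}(u_{j+1})\Big).$$
Let~$E_k=\max_{n\leq N}\sup_{\|\phi\|_k\leq1}|e_n(\phi)|$, which is finite, and let~$l=2p+3$. By~\eqref{eq:B2},~\eqref{eq:B3} and~\eqref{eq:B4},
$$E_{k+l}\leq ChE_k+Ch^p.$$
After~$p$ iterations,~$E_{pl}\leq Ch^p(1+E_0)$. Since the~$\varrho_n$ are positive,
$$E_0\leq\max_n\varrho_n(1)+\max_{[0,1]}Z\leq2\max_{[0,1]}Z+E_{pl}.$$
For small~$h$, these two inequalities give~$E_{pl}\leq Ch^p$. We conclude by taking~$n=N$ and dividing by~$Z(0)$.\qed

\section{Expansion of the method with one force evaluation}
\label{app:one}

We prove~\eqref{eq:A1} by comparing one step of~\eqref{eq:one} with the flow~\eqref{eq:Newton}. In this appendix,~$\nabla$ and~$\Div$ are the intrinsic operators of~$\MM$. Set~$\tau=\sigma\sqrt h$,~$\rho=e^{-\beta V}$ and~$U=\nabla\log\rho$, so that~$h\Pi f=\tau^2U/2$.

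\paragraph{Coordinates.}
Choose orthonormal coordinates centred at~$X_n=x$ in which~$\MM$ is locally the graph of~$\Gamma\colon\R^{d-q}\to\R^q$, with~$\Gamma(0)=0$ and~$\Gamma'(0)=0$. Points of~$\MM$ and the field~$U$ are written in the coordinate~$y\in\R^{d-q}$. The normal vectors at~$y$ are the vectors~$(-\Gamma'(y)^T\ell,\ell)$ with~$\ell\in\R^q$. The tensors~$B=\Gamma''(0)$ and~$C=\Gamma'''(0)$ are the second fundamental form and its covariant derivative at~$x$. We have
$$\Gamma'(y)^T\ell=S_\ell y+\tfrac12C_\ell(y,y)+\OO(|y|^3|\ell|),$$
where~$(S_\ell y,a)=(B(y,a),\ell)$ and~$(C_\ell(y,y),a)=(C(y,y,a),\ell)$. Let~$H$ be the trace of~$B$, and let~$S^2=\sum_\alpha S_{e_\alpha}^2$ for an orthonormal basis of~$\R^q$. The Gauss equation reads~$\mathrm{Ric}=S_H-S^2$.

Let~$u=\Pi(x)\eta_n$, which has covariance~$\tau^2I$. We write~$\mathsf b=B(u,u)$ and~$\mathsf c=C(u,u,u)$. When no argument is given in the expansions below,~$U$ and its derivatives are evaluated at the origin.

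\paragraph{The numerical step.}
The stage~$Y_3$ has the coordinate~$u/2$. The Christoffel symbols vanish at the origin, so this proves the expansion of~$\overline P$ in~\eqref{eq:A1}. The third line of~\eqref{eq:one} gives~$g(x)\lambda_3=(0,\ell_3)$, with
$$\ell_3=\Gamma(u/2)-\Gamma'(u/2)u/2=-\tfrac18\mathsf b-\tfrac1{24}\mathsf c+\OO(\tau^4).$$
In the fourth line, the normal part of~$f(Y_3)$ is absorbed by the multiplier. The coordinate of~$Y_5$ is thus
$$y_5=u+\tfrac{\tau^2}2U(u/2)-\Gamma'(u/2)^T\ell_4=u+\tfrac{\tau^2}2U+\OO(\tau^3),$$
where
$$\ell_4=\Gamma(y_5)-\tfrac{\tau^2}2\Gamma'(u/2)U(u/2)=\tfrac12\mathsf b+\tfrac16\mathsf c+\tfrac{\tau^2}4B(u,U)+\OO(\tau^4).$$
The coordinate of~$X_{n+1}$ is~$y_6=y_5-\Gamma'(y_5)^T\ell_5$, with~$\ell_5=\ell_3+\Gamma(y_6)-\Gamma(y_5)=\ell_3+\OO(\tau^4)$. The terms in~$C_{\mathsf b}(u,u)$ cancel, and we obtain
\begin{align*}
y_6={}&u+\tfrac{\tau^2}2U+\tfrac{\tau^2}4U'u-\tfrac18S_{\mathsf b}u\\
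&+\tfrac{\tau^2}{16}U''(u,u)-\tfrac1{24}S_{\mathsf c}u-\tfrac{\tau^2}8S_{B(u,U)}u+\tfrac{\tau^2}{16}S_{\mathsf b}U+\OO(\tau^5).
\end{align*}

\paragraph{The exact flow.}
The coordinate~$y(t)$ of~$Q(t\sqrt{2h})$ satisfies~$y(0)=0$,~$\dot y(0)=u$ and
$$\ddot y=\tau^2U(y)-\Gamma'(y)^T\ell,\qquad\big(I+\Gamma'(y)\Gamma'(y)^T\big)\ell=\Gamma''(y)(\dot y,\dot y).$$
Hence~$y=tu+t^2\tau^2U/2+\OO(\tau^3)$ and~$\ell=\mathsf b+t\,\mathsf c+2t\tau^2B(u,U)+\OO(\tau^4)$. The formula~$y(1)=u+\int_0^1(1-t)\ddot y\,dt$ gives
\begin{align*}
y(1)={}&u+\tfrac{\tau^2}2U+\tfrac{\tau^2}6U'u-\tfrac16S_{\mathsf b}u+\tfrac{\tau^2}{24}U''(u,u)+\tfrac{\tau^4}{24}U'U\\
&-\tfrac1{12}S_{\mathsf c}u-\tfrac1{24}C_{\mathsf b}(u,u)-\tfrac{\tau^2}6S_{B(u,U)}u-\tfrac{\tau^2}{24}S_{\mathsf b}U+\OO(\tau^5).
\end{align*}

\paragraph{Comparison.}
We have~$y_6-y(1)=D_3+D_4+\OO(\tau^5)$, with
\begin{align*}
D_3&=\tfrac{\tau^2}{12}U'u+\tfrac1{24}S_{\mathsf b}u,\\
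D_4&=\tfrac{\tau^2}{48}U''(u,u)-\tfrac{\tau^4}{24}U'U+\tfrac1{24}\big(S_{\mathsf c}u+C_{\mathsf b}(u,u)\big)+\tfrac{\tau^2}{24}S_{B(u,U)}u+\tfrac{5\tau^2}{48}S_{\mathsf b}U.
\end{align*}
The odd moments of~$u$ vanish, so~$(P-P^\star)\phi=\E[\phi''(u,D_3)+\phi'D_4]+\OO(h^3)$. In particular, the method is consistent by~\eqref{eq:star}.

Set~$\mathsf A=S_H+2S^2$. The Gaussian fourth moments give, at every point of~$\MM$,
$$\tau^4(\mathsf Aa,a')=\E\big[(B(u,u),B(u,a))\,(u,a')\big].$$
Taking the divergence in the variable~$a'$ yields~$\tau^4\Div\mathsf A=\E[S_{\mathsf c}u+C_{\mathsf b}(u,u)]$. Since~$U$ is a gradient, the Bochner formula gives
$$\Div\nabla U=\nabla\Div U+(S_H-S^2)U.$$
The Christoffel symbol with upper index~$i$ and lower indices~$j,k$ is~$(\partial_i\Gamma,\partial_j\partial_k\Gamma)+\OO(|y|^3)$. At the origin we therefore have
$$\sum_k\partial_k^2U=\Div\nabla U-S^2U=\nabla\Div U+(S_H-2S^2)U.$$
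Altogether,~$(P-P^\star)\phi=\tau^4\big(\mathsf T:\nabla^2\phi+(\mathsf R,\nabla\phi)\big)+\OO(h^3)$, with
\begin{align*}
\mathsf T&=\tfrac1{12}\nabla U+\tfrac1{24}\mathsf A,\\
\mathsf R&=\tfrac1{48}\nabla\Div U-\tfrac1{24}\nabla_UU+\tfrac1{24}\Div\mathsf A+\tfrac18S_HU.
\end{align*}

\paragraph{Integration by parts.}
We have~$\mu(\mathsf T:\nabla^2\phi)=-\mu\big((\Div\mathsf T+\mathsf TU,\nabla\phi)\big)$, and
$$\Div\mathsf T+\mathsf TU=\tfrac1{12}\nabla\Div U+\tfrac1{12}\nabla_UU+\tfrac1{24}\Div\mathsf A+\tfrac18S_HU.$$
The curvature terms are the same as in~$\mathsf R$. Using~$\nabla_UU=\frac12\nabla|U|^2$, we get
$$\mathsf R-\Div\mathsf T-\mathsf TU=-\tfrac1{16}\nabla r,\qquad r=\Div U+|U|^2=\frac{\Delta_\MM\rho}{\rho}.$$
Since~$\mu P^\star=\mu$, we conclude that
$$\mu(\cA_1\phi)=-\frac{\sigma^4}{16}\mu\big((\nabla r,\nabla\phi)\big)=\frac{\sigma^2}{8}\mu(r\,\LL\phi)=\frac{\sigma^2}{8}\mu(\Delta_\MM\LL\phi).$$
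This completes the proof of~\eqref{eq:A1}.\qed

\end{document}
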